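\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\oo}{\{\pm1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mc}{\mathrm{mc}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}

\title{Realizable versus Agnostic Refutation in\\ Noninteractive Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

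\begin{document}
\maketitle

\begin{abstract}
Edmonds, Nikolov and Pitassi showed that, in non-interactive local differential privacy (LDP), agnostic learning and refutation are governed by the approximate $\gamma_2$ norm of the concept class, while realizable refutation is governed by a relaxation $\eta$ of this norm. We prove that the two can be exponentially far apart. We construct a class which can be refuted and properly learned from $\mathrm{poly}(d)$ noiseless samples, but which needs $\Omega(2^{\sqrt{\theta d}})$ samples for even the weakest form of either task when a $\theta$ fraction of the labels is corrupted. The exponent is optimal: the approximate $\gamma_2$ norm is always at most $2^{O(\sqrt\eta)}$, and it can be $2^{\eta^{1/2-o(1)}}$.

The separation comes from a general theorem. Every \emph{partial} concept class can be turned into a \emph{total} one with nearly the same approximate $\gamma_2$ norm, $\eta$ and margin complexity, and the description length grows only polynomially if the promise is in NP. In communication complexity, this gives a total function in $\mathsf{MA}\cap\mathsf{coNP}$ with exponentially large approximate rank.
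\end{abstract}

\section{Introduction}

Suppose that each of $n$ users holds a labeled example drawn from an unknown distribution $\lambda$ on $\cU\times\oo$, and that an analyst proposes to model the labels by a concept class $\cC\subseteq\oo^\cU$. Write $L_\lambda(h)=\Pr_{(a,b)\sim\lambda}[h(a)\ne b]$ for the loss of a function $h$. Besides learning a function of small loss, the analyst may want to test whether the model fits at all. This is the \emph{refutation} problem of Vadhan~\cite{Vad17} and of Kothari and Livni~\cite{KL18}, and it comes in two strengths.
\begin{itemize}
\item \emph{Realizable refutation} must accept if some concept in $\cC$ has loss $0$, and reject if every function on $\cU$ has loss at least $\alpha$.
\item \emph{Agnostic refutation} must accept if some concept in $\cC$ has loss at most $\frac12-\alpha$, and reject if the labels are uniformly random.
\end{itemize}
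We consider these tasks under \emph{non-interactive local differential privacy} (LDP)~\cite{KLNRS}, where every user sends one private message and no message depends on another.

Edmonds, Nikolov and Pitassi~\cite{ENP22}, building on~\cite{ENU20}, characterized the sample complexity of both tasks up to logarithmic factors. Agnostic refutation is governed by $\gamma_2(W,\alpha)$, the approximate $\gamma_2$ norm of the matrix $W(c,a)=c(a)$, and so is agnostic learning. Realizable refutation is governed by a second parameter $\eta(\cC,\alpha)$, which also bounds the cost of realizable learning from above. Their work does not determine how the two parameters are related. If they were polynomially related, then any class which can be tested on clean data could be learned under arbitrary label noise.

There is a good reason to expect such a collapse. A bound on $\eta$ provides two matrices of small $\gamma_2$ norm. One is close to $0$ on the negative entries of $W$ and at least $1$ on the positive entries, and the other has the roles reversed. A bound on $\gamma_2(W,\alpha)$ asks only that ``at least $1$'' be improved to ``close to $1$''. The usual way to build a one-sided matrix is to add up the rectangles of a cover. But if both the positive and the negative entries are covered by $K$ monochromatic rectangles, then $\gamma_2(W)\le K^{O(\log K)}$ by the theorem of Aho, Ullman and Yannakakis~\cite{AUY83}. Conjunctions, which separate realizable from agnostic \emph{learning}~\cite{ENP22}, do not help here. They have only one of the two matrices, and the other is what one-sided lower bounds for set disjointness rule out~\cite{GS10,Kla11}.

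We show that the collapse fails, and we find the largest possible gap. After the preliminaries in Section~\ref{sec:prelims}, Section~\ref{sec:partial} proves a separation for partial concept classes, which is not difficult. Section~\ref{sec:total} contains the main step, a general passage from partial to total classes. Section~\ref{sec:ldp} derives the sample complexity bounds.

\subsection{Separation of realizable and agnostic refutation}

We say that $\lambda$ has \emph{noise $\theta$} if some concept in the class has loss at most $\theta$.

\begin{theorem}\label{thm:sep}
For every $d\ge2$ there is a class $\cC_d\subseteq\oo^{\cU}$, closed under negation, such that $\log|\cC_d|+\log|\cU|=d^{O(1)}$ and, for all $\alpha\in(0,1/2]$,
\[
\eta(\cC_d,\alpha)\le d\cdot 2^{O(\sqrt{\log(d/\alpha)})}.
\]
Under non-interactive $\eps$-LDP with $\eps\in(0,1]$, it has the following properties.
\begin{enumerate}
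\item For $\alpha,\beta\in(0,1/2]$, the class can be $(\alpha,\beta)$-refuted realizably, and properly $(\alpha,\beta)$-learned realizably, from $(d/\alpha)^{O(1)}\log(1/\beta)/\eps^2$ samples.
\item Let $\theta\in(0,1/2)$. Suppose that a protocol distinguishes distributions with noise $\theta$ from distributions with uniformly random labels, or that it finds a hypothesis of loss less than $1/2$ on every distribution with noise $\theta$. If it succeeds with probability $2/3$, then its number of samples satisfies
\[
n\ge\frac{2^{\sqrt{\theta d}}}{12\,\eps}.
\]
\end{enumerate}
\end{theorem}

Taking $\theta=1/4$ shows that agnostic learning and agnostic refutation of $\cC_d$ with accuracy $1/5$ need $2^{\Omega(\sqrt d)}$ samples. Even noise $d^{-0.99}$ makes the sample complexity $2^{d^{\Omega(1)}}$. The lower bound allows public coins and improper hypotheses.

Our second theorem shows that no class is substantially more sensitive to noise.

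\begin{theorem}\label{thm:upper}
Let $\cC$ be a finite class with concept matrix $W$. Let $\alpha\in(0,1/12]$, $\beta\in(0,1/2]$, $\eps\in(0,1]$ and $\eta=\eta(\cC,\alpha)$. For every $\theta\in[0,\alpha/4]$ there is a non-interactive $\eps$-LDP protocol with
\[
n=O\left(e^{8\sqrt{\theta\eta/\alpha}}\cdot\frac{\eta^2\log(|\cC|/\beta)}{\eps^2\alpha^2}\right)
\]
samples which $(24\alpha,\beta)$-refutes $\cC$ for threshold $\theta$. On distributions with noise $\theta$, it also returns a concept of loss at most $24\alpha$ with probability $1-\beta$.

Moreover, for fixed $\alpha$, every class satisfies $\gamma_2(W,\alpha)\le2^{O(\sqrt\eta)}$, and the classes $\cC_d$ satisfy $\gamma_2(W,\alpha)\ge2^{\eta^{1/2-o(1)}}$.
\end{theorem}

Thus, at fixed accuracy, the worst-case price of noise $\theta$ is exponential in $\sqrt{\theta\eta}$, up to a factor $\eta^{o(1)}$ in the exponent. The sharpness is in terms of $\eta$. We have not optimized the polynomial which bounds $\log|\cC_d|$.

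\subsection{Equivalence of partial and total classes}

A \emph{partial} class is a sign matrix $G$ which is defined only on a set $D$ of entries, called its promise. The theorem of~\cite{AUY83} fails for partial matrices, and in general the learning theory of partial classes is very different from that of total ones~\cite{AHHM21}. We show that this difference disappears for the parameters of non-interactive LDP. Besides the two above, we include the margin complexity $\mc$, which Daniely and Feldman~\cite{DF19} used to bound the cost of realizable learning from below.

\begin{theorem}\label{thm:total}
Let $G$ be a partial class whose promise $D\subseteq\{0,1\}^\ell\times\{0,1\}^\ell$ is accepted by a nondeterministic circuit of size $s\ge\ell$. There is a total class $F$, whose concepts and points are described by $s^{O(1)}$ bits, with the following property. For every $\alpha\in(0,1/2]$, each of the parameters $\mu=\gamma_2(\cdot,\alpha)$, $\mu=\eta(\cdot,\alpha)$ and $\mu=\mc$ satisfies
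\[
\tfrac12\,\mu(G)\ \le\ \mu(F)\ \le\ \mu(G)\cdot2^{O\left(\sqrt{\log((\mu(G)+2)/\alpha)}\right)}.
\]
\end{theorem}

The circuit size affects only the description length, so the displayed inequalities can be achieved for every finite partial class. The construction also shows that the theorem of~\cite{AUY83} breaks down once one of the two verifiers may toss coins.

\begin{corollary}\label{cor:cc}
There is a total two-party function $F_d$ on $d^{O(1)}$ bits whose co-nondeterministic and Merlin--Arthur communication complexities are $O(\log d)$, whose approximate rank is $2^{\Omega(\sqrt d)}$, and whose entanglement-assisted quantum communication complexity is $\Omega(\sqrt d)$.
\end{corollary}

Randomized analogs of~\cite{AUY83} were considered by Klauck~\cite{Kla03}, who refuted a distributional version. The partial class we start from is modeled on his example.

To prove Theorem~\ref{thm:total}, we give the concept and the point additive shares of a certificate that the promise holds. The certificate must be cheap to check, and every incorrect certificate must be rejected. At the same time, it must be of no use to a matrix of small $\gamma_2$ norm. We achieve both with an identity between cubic forms, in which one factor is randomly masked.

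The closest earlier work is that of Gavinsky~\cite{Gav26}, who separated quantum from randomized communication exponentially for a total function; see also~\cite{LeG26,WW26}. It combines the cheat sheets of~\cite{ABB16} with the fully linear proofs of Boneh et al.~\cite{BBCGI19}, and checking a product of polynomials on shared data, as we do, is the idea of~\cite{BBCGI19}. A cheat sheet hides the certificate in one of $K$ cells. The resulting function is a disjoint union of $K$ cheaply testable sets, so its approximate $\gamma_2$ norm stays small whenever a cell is cheap to name (compare~\cite{ABG17}). We therefore use a single certificate in a known place and show that it leaks nothing. We also borrow Kilian's randomization of branching programs~\cite{Kil88}, the notion of security against a bounded number of probes~\cite{KPT97,ISW03}, and the use of small-bias encodings to extend such security to parities and then to two-party protocols~\cite{GIMSS16}. The main new ingredients are Lemmas~\ref{lm:silent} and~\ref{lm:test}.

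\section{Preliminaries}\label{sec:prelims}

This section fixes notation and states the results we use from the privacy literature. All index sets are finite.

\subsection{Norms}

For complex vectors we write $\br\cdot\bs=\sum_i\br_i\bs_i$. The $\gamma_2$ norm of a real or complex matrix $M$ on $X\times Y$ is the least $\Gamma$ for which there are vectors with
\[
M(x,y)=\br(x)\cdot\bs(y),\qquad\|\br(x)\|_2^2\le\Gamma,\qquad\|\bs(y)\|_2^2\le\Gamma.
\]
The real vectors $(\mathrm{Re}\,\br,\mathrm{Im}\,\br)$ and $(\mathrm{Re}\,\bs,-\mathrm{Im}\,\bs)$ factor $\mathrm{Re}\,M$. So $\gamma_2(\mathrm{Re}\,M)\le\gamma_2(M)$, and real vectors suffice for real matrices.

We use the following standard facts freely. The function $\gamma_2$ is a norm, and it bounds the absolute value of every entry. It is unchanged by repeating rows or columns and by padding with zeros. It is submultiplicative under the entrywise product $\circ$, as one sees by tensoring the vectors. Finally, a matrix of the form $\I[f(x)=f'(y)]$ has norm at most $1$. This covers indicators of rectangles, and indicators of the event that a sum $f(x)+f'(y)$ lies in a given affine subspace.

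\subsection{Differential privacy}

An \emph{$\eps$-local randomizer} is a randomized map $\cM$ on $\cU\times\oo$ such that the probability of any set of outputs changes by a factor of at most $e^\eps$ when the input is replaced. A \emph{non-interactive $\eps$-LDP protocol} consists of such maps $\cM_1,\dots,\cM_n$, which may depend on a public random string. User $i$ applies $\cM_i$ to an independent sample from $\lambda$. The output is computed from the \emph{transcript}, which consists of the public string and the $n$ messages. Our protocols use the factorization mechanism, in the form in which it is applied in~\cite{ENP22}.

\begin{lemma}[\cite{ENU20}]\label{lm:mechanism}
Let $V\in\R^{\cC\times(\cU\times\oo)}$, $\eps\in(0,1]$, $\beta\in(0,1/2]$ and $0<\alpha\le\gamma_2(V)$. There is a non-interactive $\eps$-LDP protocol with $O(\gamma_2(V)^2\log(|\cC|/\beta)/(\eps\alpha)^2)$ samples which, with probability $1-\beta$, estimates $\E_{(a,b)\sim\lambda}V(c,(a,b))$ to within $\alpha$ for all $c\in\cC$.
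\end{lemma}

\subsection{PAC learning and partial classes}

A protocol \emph{$(\alpha,\beta)$-learns $\cC$ agnostically} if, for every $\lambda$, it returns with probability $1-\beta$ a function $h$ with $L_\lambda(h)\le\min_{c\in\cC}L_\lambda(c)+\alpha$. It learns \emph{realizably} if this holds whenever the minimum is $0$, and \emph{properly} if $h\in\cC$. Following~\cite{ENP22}, a protocol \emph{$(\alpha,\beta)$-refutes $\cC$ for threshold $\theta$} if it accepts distributions with noise $\theta$ and rejects distributions on which every function has loss at least $\theta+\alpha$, in each case with probability $1-\beta$. Realizable refutation is the case $\theta=0$.

\begin{definition}\label{def:params}
A partial class is a function $G:D\to\oo$ on a nonempty set $D\subseteq X\times Y$. It is total if $D=X\times Y$. We define
\begin{align*}
\gamma_2(G,\alpha)&=\min\{\gamma_2(M):\ M\in\R^{X\times Y},\ |M-G|\le\alpha\text{ on }D\},\\
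\mc(G)&=\min\{\gamma_2(M):\ M\in\R^{X\times Y},\ G\circ M\ge1\text{ on }D\}.
\end{align*}
We let $\eta(G,\alpha)$ be the least value of $\gamma_2(V)$ over $V\in\R^{X\times(Y\times\oo)}$ such that, for all $(x,y)\in D$,
\[
|V(x,(y,b))|\le\alpha\ \text{ if }b=G(x,y),\qquad V(x,(y,b))\ge1\ \text{ if }b\ne G(x,y).
\]
\end{definition}

We identify a concept class $\cC$ with its matrix $W$, which is a total class on $\cC\times\cU$.

The definition of $\eta$ in~\cite{ENP22} also allows each row of $V$ to be shifted by a constant before the norm is taken. For $\alpha\le1/2$ this changes the value by a factor of at most $4$. Indeed, suppose that the shifted matrix has norm $\Gamma$. Each row has two entries which differ by at least $1/2$, so $\Gamma\ge1/4$. Each shift is at most $\Gamma+\alpha\le3\Gamma$ in absolute value, so $\gamma_2(V)\le4\Gamma$.

\section{Realizable versus Agnostic: Partial Case}\label{sec:partial}

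In this section we separate the parameters for a partial class.

\begin{lemma}\label{lm:partial}
For every $d$ there is a partial class $G_d$ on strings of $O(d)$ bits, whose promise $D$ has circuits of size $O(d)$, with the following properties.
\begin{enumerate}
\item $\eta(G_d,\alpha)=O(d)$ for all $\alpha\ge0$.
\item If $\theta\in(0,1]$ and a real matrix $M$ satisfies $1\le G_d\circ M\le1/\theta$ on $D$, then $\gamma_2(M)\ge2^{\sqrt{\theta d}-1}$.
\end{enumerate}
\end{lemma}

The proof is a version of Sherstov's pattern matrix method~\cite{She11}. We phrase it in terms of two tools which are needed again in Section~\ref{sec:total}.

\subsection{Shared strings}

Let $H$ be a finite abelian group. To \emph{share} $z\in H$ is to give a uniformly random $g\in H$ to the row and $z-g$ to the column.

\begin{definition}
A family $(Z_{x,y})_{(x,y)\in D}$ of random elements of $H$ is \emph{silent} if, for every character $\chi$ of $H$, the function $(x,y)\mapsto\E\chi(Z_{x,y})$ on $D$ extends to a matrix on $X\times Y$ of $\gamma_2$ norm at most $1$.
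\end{definition}

\begin{lemma}\label{lm:share}
Let $M$ be a real matrix on $(X\times H)\times(Y\times H)$ with $\gamma_2(M)=\Gamma$. There are vectors $\br_\chi(x)$ and $\bs_\chi(y)$, indexed by the characters of $H$, with $\sum_\chi\|\br_\chi(x)\|_2^2\le\Gamma$ and $\sum_\chi\|\bs_\chi(y)\|_2^2\le\Gamma$, such that
\begin{equation}\label{eq:share}
\E_g\,M((x,g),(y,z-g))=\sum_\chi\bigl(\br_\chi(x)\cdot\bs_\chi(y)\bigr)\chi(z)\qquad\text{for all }x,y,z.
\end{equation}
If $(Z_{x,y})$ is silent, then $(x,y)\mapsto\E\,M((x,g),(y,Z_{x,y}-g))$ extends from $D$ to a real matrix of $\gamma_2$ norm at most $\Gamma$.
\end{lemma}

\begin{proof}
Take an optimal factorization of $M$, and expand its vectors as $\br(x,g)=\sum_\chi\br_\chi(x)\chi(g)$ and $\bs(y,g)=\sum_\chi\bs_\chi(y)\chi(g)$. Orthogonality of the characters gives~\eqref{eq:share}, and Parseval's identity gives the norm bounds.

For the last claim, write $\E\chi(Z_{x,y})=\br'_\chi(x)\cdot\bs'_\chi(y)$ on $D$, with vectors of norm at most $1$. By~\eqref{eq:share}, the function in question equals
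\[
\Bigl(\bigoplus_\chi\br_\chi(x)\otimes\br'_\chi(x)\Bigr)\cdot\Bigl(\bigoplus_\chi\bs_\chi(y)\otimes\bs'_\chi(y)\Bigr)
\]
on $D$. Both vectors have squared norm at most $\Gamma$, and we take the real part.
\end{proof}

The second tool is a standard small-bias encoding, which we verify in Appendix~\ref{ap:gadget}.

\begin{lemma}\label{lm:gadget}
For every alphabet $\Sigma$ with at most $128$ symbols there is a surjection $\dec:\F_2^{28}\to\Sigma$ such that each nontrivial character of $\F_2^{28}$ has mean at most $1/4$ in absolute value on each fiber of $\dec$.
\end{lemma}

To \emph{encode} a string is to replace each symbol, independently, by a uniformly random block from its fiber. If a character is nontrivial on exactly $t$ blocks, then its mean on the encoding depends only on the $t$ corresponding symbols and is at most $4^{-t}$ in absolute value.

\subsection{Hard class}

Let $X=Y=(\F_2^{28})^{2d}$ and $\Sigma=\{0,1\}$. A pair $(x,y)$ determines the $2d$ bits $z_i=\dec(x_i+y_i)$, which we split into halves $z^{+},z^{-}\in\{0,1\}^d$. The promise $D$ is that exactly one half is nonzero. We set $G_d(x,y)=+1$ if this half is $z^+$, and $G_d(x,y)=-1$ if it is $z^-$.

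\begin{proof}[Proof of Lemma~\ref{lm:partial}]
The promise clearly has circuits of size $O(d)$. Let $V(x,(y,+1))$ be the Hamming weight of $z^-$, and let $V(x,(y,-1))$ be that of $z^+$. On $D$, this is $0$ for the correct label and at least $1$ for the incorrect one. Each $z_i$ depends on $O(1)$ bits and so has $\gamma_2$ norm $O(1)$. This proves the first claim.

For the second, let $k=\sqrt{\theta d}/2$, and suppose that $\gamma_2(M)<4^k/2$. For $z\in\{0,1\}^{2d}$, let $m(z)$ be the mean of $M(x,y)$ when $(x,y)$ is a sharing of an encoding $Z$ of $z$. We apply~\eqref{eq:share} with the whole input as the shared part. By Cauchy--Schwarz,
\[
m(z)=\sum_\chi c_\chi\,\E\chi(Z),\qquad\sum_\chi|c_\chi|\le\gamma_2(M).
\]
The characters which are nontrivial on $k$ or more blocks contribute at most $1/2$. The real part of the remaining sum is a polynomial $P(z)$ of degree less than $k$. For every $z$ which satisfies the promise, $P(z)$ has the sign of $G_d$, and $\frac12\le|P(z)|\le\frac1\theta+\frac12$.

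By exchanging the halves and negating $P$ if necessary, we may assume that $P(0)=-a\le0$. Set $z^-=0$ and average over the strings $z^+$ of each weight. This gives a univariate polynomial $q$ of degree less than $k$ with $q(0)=-a$ and $\frac12\le q(j)\le\frac1\theta+\frac12$ for $j=1,\dots,d$.

We use the following inequality from~\cite{NS94}: if $b_1\le q(j)\le b_2$ for $j=0,\dots,d$, and $|q'|\ge c$ somewhere on $[0,d]$, then $\deg q\ge\sqrt{cd/(c+b_2-b_1)}$. By the mean value theorem we may take $c=a+\frac12$. Therefore
\[
(\deg q)^2\ge\frac{(a+\frac12)d}{2a+1+1/\theta}\ge\frac{d}{2(1+1/\theta)}\ge\frac{\theta d}4=k^2,
\]
a contradiction.
\end{proof}

\section{Partial versus Total Classes}\label{sec:total}

We derive Theorem~\ref{thm:total} from a statement about the promise alone. We say that a pair $((x,g),(y,g'))$ \emph{lies above} $(x,y)$, and we think of its two components as held by two players.

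\begin{theorem}\label{thm:cert}
Let $X=Y=\{0,1\}^\ell$, and let $D\subseteq X\times Y$ be accepted by a nondeterministic circuit of size $s\ge\ell$. There are a set $H$ with $\log|H|=s^{O(1)}$ and a set $D^*\subseteq(X\times H)\times(Y\times H)$, all of whose elements lie above elements of $D$, such that the following hold.
\begin{enumerate}
\item There is a public-coin protocol, in which each player sends three elements of $\F_5$, that always accepts pairs in $D^*$ and accepts any other pair with probability at most $3/5$.
\item For every $\delta\in(0,1/2]$ there is a real matrix $T$ with $T=1$ on $D^*$, $|T|\le\delta$ outside $D^*$, and $\gamma_2(T)\le2^{O(\sqrt{\log(1/\delta)})}$. The implied constant is absolute.
\item For each $(x,y)\in D$ there is a distribution $\nu_{x,y}$ on the elements of $D^*$ above $(x,y)$, with the following property. For every real matrix $M$ on $(X\times H)\times(Y\times H)$, there is a real matrix $M_0$ on $X\times Y$ such that
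\[
\gamma_2(M_0)\le\gamma_2(M),\qquad M_0(x,y)=\E_{\nu_{x,y}}M\quad\text{for all }(x,y)\in D.
\]
\end{enumerate}
\end{theorem}

\subsection{Promises defined by rectangles}\label{sec:rect}

We first let $X$ and $Y$ be arbitrary, and assume that the complement of $D$ is a union of rectangles $X_i\times Y_i$ for $i=1,\dots,N$. We prove the three conclusions of Theorem~\ref{thm:cert} with $\log|H|=O(N^3)$.

\subsubsection{The certificate}

Define $v=v(x,y)\in\F_5^N$ by
\[
v_i=\I[x\in X_i]+\I[y\in Y_i].
\]
Then $v$ is a function of $x$ plus a function of $y$, and $(x,y)\in D$ if and only if $v\in\{0,1\}^N$.

We work with homogeneous polynomials over $\F_5$ in the variables $t_1,\dots,t_N$. For $u\in\F_5^N$, write $B_u=\sum_iu_it_i$ and $Q_u=\sum_iu_it_i^2$. Let $H$ be the additive group of pairs $(R,S)$, where $R$ is a quadratic form with no monomial $t_i^2$, and $S$ is a cubic form with no monomial $t_i^3$. Given $((x,g),(y,g'))$, put $(R,S)=g+g'$ and
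\begin{equation}\label{eq:forms}
A=Q_v+R,\qquad B=B_v,\qquad C=\sum_iv_it_i^3+S,\qquad\Delta=AB-C.
\end{equation}
Each of $A$, $B$ and $C$ is the sum of a form known to the first player and a form known to the second.

We define $D^*$ by the condition $\Delta=0$. The coefficient of $t_i^3$ in $\Delta$ is $v_i^2-v_i$, so every element of $D^*$ lies above $D$. Conversely, let $(x,y)\in D$. Then for each $R$ there is exactly one $S$ which makes $\Delta$ vanish, namely
\[
S=(Q_v+R)B_v-\sum_iv_it_i^3.
\]
Let $Z_{x,y}=(R,S)$, where $R$ is uniformly random, and let $\nu_{x,y}$ be the distribution obtained by sharing $Z_{x,y}$.

The first conclusion of Theorem~\ref{thm:cert} is now immediate. The players choose a public random point $t\in\F_5^N$, send their shares of $A(t)$, $B(t)$ and $C(t)$, and accept if $\Delta(t)=0$. By the Schwartz--Zippel lemma, a nonzero cubic vanishes at $t$ with probability at most $3/5$.

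\subsubsection{Silence of the certificate}

Without the mask $R$, the form $S$ would list all products $v_iv_j$, and a single character could evaluate any quadratic function of $v$. The next lemma shows that the mask leaves only affine functions. Together with Lemma~\ref{lm:share}, it gives the third conclusion of Theorem~\ref{thm:cert}.

\begin{lemma}\label{lm:silent}
The family $(Z_{x,y})_{(x,y)\in D}$ is silent.
\end{lemma}

\begin{proof}
Let $\omega=e^{2\pi i/5}$. A character of $H$ has the form $\chi(R,S)=\omega^{\kappa(R)+\Lambda(S)}$ for linear functionals $\kappa$ and $\Lambda$. Extend $\Lambda$ to all cubic forms by setting $\Lambda(t_i^3)=0$. On $Z_{x,y}$ the exponent is then
\[
\kappa(R)+\Lambda(RB_v)+\Lambda(Q_vB_v).
\]
The first two terms are linear in $R$. Averaging over $R$ gives
\begin{equation}\label{eq:average}
\E\chi(Z_{x,y})=\I[v\in K]\cdot\omega^{\Lambda(Q_vB_v)},
\end{equation}
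where
\[
K=\{v\in\F_5^N:\ \kappa(t_it_j)+\Lambda(t_it_jB_v)=0\text{ for all }i\ne j\}.
\]
If $K$ is empty, there is nothing to prove. Otherwise $K=v^*+U$ for some $v^*$, where
\[
U=\{u\in\F_5^N:\ \Lambda(t_it_jB_u)=0\text{ for all }i\ne j\}.
\]

We claim that the quadratic function $u\mapsto\Lambda(Q_uB_u)$ is diagonal on $U$. Let $u,u'\in U$, and compute $\Lambda(t_iB_uB_{u'})$ in two ways. If we expand $B_u=\sum_ju_jt_j$, then all terms with $j\ne i$ vanish because $u'\in U$. The same happens if we expand $B_{u'}$ instead. Hence
\begin{equation}\label{eq:swap}
u_i\,\Lambda(t_i^2B_{u'})=\Lambda(t_iB_uB_{u'})=u'_i\,\Lambda(t_i^2B_u).
\end{equation}
Fix $i$. If some $u'\in U$ has $u'_i=1$, let $c_i=\Lambda(t_i^2B_{u'})$. Then~\eqref{eq:swap} gives $\Lambda(t_i^2B_u)=c_iu_i$ for all $u\in U$. If there is no such $u'$, then $u_i=0$ throughout $U$, and we let $c_i=0$. In both cases $u_i\Lambda(t_i^2B_u)=c_iu_i^2$ on $U$. Summing over $i$ proves the claim:
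\[
\Lambda(Q_uB_u)=\sum_ic_iu_i^2\qquad\text{for all }u\in U.
\]

The map $(u,u')\mapsto\Lambda(Q_uB_{u'})$ is bilinear. So, for $v\in K$, the exponent $\Lambda(Q_vB_v)$ equals $\sum_ic_i(v_i-v_i^*)^2$ plus an affine function of $v$. For $(x,y)\in D$ we also have $v_i^2=v_i$. Thus there is an affine function $\psi$ such that~\eqref{eq:average} equals $\I[v\in K]\,\omega^{\psi(v)}$ on $D$.

This expression defines a matrix on all of $X\times Y$. Since $v$ is a function of $x$ plus a function of $y$, the matrix $\I[v\in K]$ has $\gamma_2$ norm at most $1$, and $\omega^{\psi(v)}$ is a rank-one matrix with entries of modulus $1$. Their entrywise product has $\gamma_2$ norm at most $1$.
\end{proof}

\subsubsection{An accurate test of small norm}

Repeating the protocol above reduces its error to $\delta$, but gives only a bound of $\delta^{-O(1)}$ on the norm. This would be enough for an exponential separation, but not for the optimal exponent. We do better by combining tests with signed weights, chosen so that their errors cancel. The next lemma gives the second conclusion of Theorem~\ref{thm:cert}, with $J=\lceil\sqrt{\log_2(7/\delta)}\rceil$.

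\begin{lemma}\label{lm:test}
For every integer $J\ge1$ there is a real matrix $T$ with $T=1$ on $D^*$, $|T|\le7\cdot2^{-J^2}$ outside $D^*$, and $\gamma_2(T)\le8\cdot125^J$.
\end{lemma}

\begin{proof}
Let $\delta_0=2^{-J^2}$, and consider the polynomial
\[
f(\xi)=\prod_{j=1}^J\frac{\xi-5^{-j}}{1-5^{-j}}=\sum_{k=0}^Jf_k\xi^k.
\]
We have $f(1)=1$, and $f(5^{-j})=0$ for $1\le j\le J$. Since $5^i-1\ge4^i$, for $j>J$ we have
\[
|f(5^{-j})|\le\prod_{i=1}^J\frac1{5^i-1}\le\delta_0.
\]
For the same reason,
\[
\sum_k|f_k|\le\prod_{i=1}^J\Bigl(1+\frac2{5^i-1}\Bigr)\le e^{2/3}<2.
\]

For a function $\phi$ of a list $P$ of vectors in $\F_5^N$, define
\[
\E^*_P\,\phi(P)=\sum_{k=0}^Jf_k\cdot\E\,\phi(p_1,\dots,p_k),
\]
where $p_1,\dots,p_k$ are independent and uniform. This operator fixes constants, and $|\E^*_P\phi|\le2\max|\phi|$. For a subspace $U\subseteq\F_5^N$ we have $\E^*_P\,\I[P\subseteq U]=f(5^{-\operatorname{codim}U})$, and so
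\begin{equation}\label{eq:filter}
\bigl|\E^*_P\,\I[P\subseteq U]-\I[U=\F_5^N]\bigr|\le\delta_0.
\end{equation}

Let $\tau(p,q,r)=\partial_p\partial_q\partial_r\Delta$, where $\partial_p$ is the formal derivative in direction $p$. The form $\tau$ is trilinear, and $\tau(t,t,t)=6\Delta(t)$. A nonzero cubic over $\F_5$ is nonzero at some point, so $\tau=0$ if and only if $\Delta=0$. Define the matrix $T$ entrywise by
\[
T=\E^*_{P_1}\E^*_{P_2}\E^*_{P_3}\,\I[\tau\text{ vanishes on }P_1\times P_2\times P_3].
\]
Clearly $T=1$ when $\tau=0$.

When two of the three sets are fixed, the condition says that the third lies in a certain subspace. We may therefore use~\eqref{eq:filter} to replace $P_3$ by $\F_5^N$, then $P_2$, and then $P_1$. The three steps change the value by at most $4\delta_0$, $2\delta_0$ and $\delta_0$, and they leave $\I[\tau=0]$. So $|T|\le7\delta_0$ outside $D^*$.

It remains to bound the norm. By~\eqref{eq:forms},
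\[
\tau(p,q,r)=B(p)\,\partial_q\partial_rA+B(q)\,\partial_p\partial_rA+B(r)\,\partial_p\partial_qA-\partial_p\partial_q\partial_rC.
\]
Fix the three lists, which contain at most $3J$ vectors in total. Split the event that $\tau$ vanishes on their product according to the values of $B$ on these vectors. Once those values are specified, all the equations are linear in $(A,C)$. The event is thus a disjoint union of at most $5^{3J}$ affine conditions on the shared triple $(A,B,C)$, and each has an indicator of $\gamma_2$ norm at most $1$. The three operators $\E^*$ increase the bound by a factor of at most $8$.
\end{proof}

\subsection{General case}

A general promise is not the complement of a small union of rectangles. In particular, the promise of $G_d$ asserts that some $z_i$ is nonzero. We reduce to the previous case by sharing another certificate first. This one is checked by many local constraints, and any few of its symbols reveal only a few bits of the input.

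\begin{lemma}\label{lm:local}
Let $D$ be as in Theorem~\ref{thm:cert}. There is a system of $s^{O(1)}$ constraints on $(x,y)$ and on a string $\sigma$ of $s^{O(1)}$ symbols, each from $\{0,1\}$ or from the symmetric group $S_5$, such that:
\begin{enumerate}
\item each constraint reads at most four symbols of $\sigma$ and at most one bit of $(x,y)$;
\item if $(x,y)\notin D$, then no $\sigma$ satisfies all the constraints;
\item for each $(x,y)\in D$ there is a distribution on satisfying strings $\sigma$ such that, for every set $I$ of positions, the law of $\sigma_I$ is determined by a set of at most $|I|$ bits of $(x,y)$ which depends only on $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m=2\ell$. Introducing a variable for each gate gives a 3-CNF formula of size $O(s)$, in $(x,y)$ and some witness variables, which is satisfiable exactly when $(x,y)\in D$. Replace each witness variable by the parity of $m$ new bits, and call the string of all new bits $w$. The resulting formula $\Psi(x,y,w)$ has depth $O(\log s)$. By Barrington's theorem~\cite{Bar89}, there are $L=s^{O(1)}$ elements $\pi_1,\dots,\pi_L$ of $S_5$, each a function of a single bit of $(x,y,w)$, such that $\pi_1\cdots\pi_L=1$ if and only if $\Psi$ is true.

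Consider the grid with vertices $\{0,\dots,L\}\times\{0,\dots,m\}$, with its edges directed rightwards and upwards. The string $\sigma$ consists of $w$ and one label in $S_5$ for every edge. The constraints are as follows:
\begin{itemize}
\item the $j$th edge of the bottom side has label $\pi_j$;
\item the edges of the other three sides have label $1$;
\item in every unit square, the two directed paths from the lower left to the upper right corner have the same product of labels.
\end{itemize}
The first property is clear. If all constraints hold, then all directed paths from $(0,0)$ to $(L,m)$ have the same product. The two paths along the boundary give $\pi_1\cdots\pi_L=1$, so $(x,y)\in D$. This proves the second property.

Now let $(x,y)\in D$. Fix a satisfying assignment of the witness variables, and choose $w$ uniformly subject to having these parities. Any fewer than $m$ bits of $w$ are uniform and independent. Next, assign a potential $\rho\in S_5$ to every vertex. The bottom vertex $(j,0)$ receives $\pi_1\cdots\pi_j$, the other boundary vertices receive $1$, and the interior vertices receive independent uniform elements. Label the edge from $a$ to $b$ by $\rho(a)^{-1}\rho(b)$. Since $\pi_1\cdots\pi_L=1$, all constraints hold.

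The third property is trivial if $|I|\ge m$, since $(x,y)$ has $m$ bits. Suppose that $|I|<m$, and condition on $w$. Split the edges in $I$ into connected components. These are vertex-disjoint, so their labels are independent. Consider a component with $e$ edges.

If the component contains no bottom vertex, then all its boundary potentials are $1$, and the law of its labels is fixed. Otherwise it contains no top vertex, because $e<m$. Then each of its boundary vertices in column $j$ has potential $\pi_1\cdots\pi_j$, also for $j=0$ and $j=L$. The component occupies columns $j_0,\dots,j_1$ with $j_1-j_0\le e$. Multiply all of its potentials on the left by $(\pi_1\cdots\pi_{j_0})^{-1}$. This preserves the labels and the joint law of the interior potentials, and the boundary potentials become $\pi_{j_0+1}\cdots\pi_j$. So the law of its labels is determined by $\pi_{j_0+1},\dots,\pi_{j_1}$.

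In total, the conditional law of $\sigma_I$ is determined by a fixed set of at most $|I|$ bits of $(x,y,w)$, including the bits of $w$ which lie in $I$. The bits of $w$ in this set are uniform and independent, whatever $(x,y)$ is. Averaging over them proves the third property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Let $H_1$ be the product of one copy of $\F_2^{28}$ for each symbol of $\sigma$. Let $D_1$ consist of the pairs $((x,g),(y,g'))$ such that $g+g'$ decodes, by the maps of Lemma~\ref{lm:gadget}, to a string which satisfies all the constraints for $(x,y)$. Every element of $D_1$ lies above $D$.

For $(x,y)\in D$, let $Z'_{x,y}\in H_1$ be an encoding of the random string of Lemma~\ref{lm:local}. This family is silent. Indeed, if $\chi$ is nontrivial on exactly $t$ blocks, then on $D$ the mean $\E\chi(Z'_{x,y})$ is a function of at most $t$ bits of $(x,y)$, bounded by $4^{-t}$. It therefore extends to a combination of at most $2^t$ indicators of rectangles, with coefficients of absolute value at most $4^{-t}$.

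Each constraint defining $D_1$ depends on $O(1)$ bits of the players' inputs. So the complement of $D_1$ is a union of $s^{O(1)}$ rectangles. Apply Section~\ref{sec:rect} to $D_1$ to obtain a group $H_2$ and a set $D^*$, and let $H=H_1\times H_2$. The first two conclusions were proved there.

For the third, define $\nu_{x,y}$ by sharing $Z'_{x,y}$, which gives an element of $D_1$, and then sharing the certificate of Section~\ref{sec:rect} for that element. Given $M$, Lemmas~\ref{lm:share} and~\ref{lm:silent} give a matrix $M_1$ with $\gamma_2(M_1)\le\gamma_2(M)$ which agrees on $D_1$ with the mean of $M$ over the second step. Applying Lemma~\ref{lm:share} to $M_1$ and $(Z'_{x,y})$ gives $M_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
Take $H$ and $D^*$ from Theorem~\ref{thm:cert}, and define
\begin{equation}\label{eq:F}
F((x,g),(y,g'))=\begin{cases}G(x,y)&\text{if }((x,g),(y,g'))\in D^*,\\-1&\text{otherwise.}\end{cases}
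\end{equation}

Each condition in Definition~\ref{def:params} confines an entry to an interval, and is therefore preserved by averaging. So the third conclusion of Theorem~\ref{thm:cert} turns a feasible matrix for $F$ into a feasible matrix for $G$. This gives $\gamma_2(G,\alpha)\le\gamma_2(F,\alpha)$ and $\mc(G)\le\mc(F)$. For $\eta$, we treat the columns of each label separately and obtain $\eta(G,\alpha)\le2\eta(F,\alpha)$.

For the upper bounds, take $T$ from the second conclusion with $\delta=\alpha/(\mu(G)+2)$. Let $M$ be a matrix on $X\times Y$ with $\gamma_2(M)\le\mu(G)$, extended so as to ignore the shares. For a constant $\zeta\in[-2,2]$, let
\[
M^{(\zeta)}=T\circ M+\zeta(1-T).
\]
This matrix equals $M$ on $D^*$, is within $\alpha$ of $\zeta$ outside $D^*$, and has norm at most $\gamma_2(T)(\mu(G)+2)+2$.

For $\gamma_2(\cdot,\alpha)$ we apply this to an optimal matrix with $\zeta=-1$, and for $\mc$ with $\zeta=-2$. For $\eta$ we use $\zeta=0$ on the columns with label $-1$, and $\zeta=2$ on those with label $+1$. In each case the result is feasible for $F$. Since $\mu(G)\ge1/2$, its norm is $O(\gamma_2(T)\mu(G))$.
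\end{proof}

\section{Realizable versus Agnostic: Total Case}\label{sec:ldp}

We now prove the remaining results of the introduction. Let $F_d$ be the total class obtained from $G_d$ by~\eqref{eq:F}, and let $\cC_d$ consist of the rows of $F_d$ and their negations. Its concepts and points are described by $d^{O(1)}$ bits. A matrix which witnesses $\eta$ for $F_d$ also serves for $-F_d$ once the labels are exchanged. So Lemma~\ref{lm:partial} and Theorem~\ref{thm:total} give
\begin{equation}\label{eq:eta}
\eta(\cC_d,\alpha)\le2\eta(F_d,\alpha)\le d\cdot2^{O(\sqrt{\log(d/\alpha)})}.
\end{equation}
Lemma~\ref{lm:partial} and the third conclusion of Theorem~\ref{thm:cert} give, for every real matrix $M$ and every $\theta\in(0,1]$,
\begin{equation}\label{eq:hard}
1\le F_d\circ M\le1/\theta\text{ everywhere}\quad\Longrightarrow\quad\gamma_2(M)\ge2^{\sqrt{\theta d}-1}.
\end{equation}

\subsection{Upper bound}

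The protocol of~\cite{ENP22} estimates the mean of each row of the matrix $V$ which witnesses $\eta$. It is sensitive to noise because one wrong label can contribute as much as $\eta$. We reduce the large entries with a polynomial, which is constructed in Appendix~\ref{ap:clip}.

\begin{lemma}\label{lm:clip}
Let $\Gamma\ge1$, and let $k$ be an integer with $1\le k\le\sqrt\Gamma$. There is a real polynomial $p(w)=\sum_jp_jw^j$ with $\sum_j|p_j|\Gamma^j\le3\Gamma e^{4k}$ such that
\[
|p(w)|\le6|w|\ \text{ for }|w|\le1,\qquad1\le p(w)\le9\Gamma/k^2\ \text{ for }1\le w\le\Gamma.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $V$ witness $\eta=\eta(\cC,\alpha)$. Then $\eta\ge1$, and all entries of $V$ are at most $\eta$. Let $V'$ be obtained by applying the polynomial of Lemma~\ref{lm:clip}, with $\Gamma=\eta$, to each entry of $V$. By submultiplicativity, $\gamma_2(V')\le3\eta e^{4k}$. The mean $q_c$ of row $c$ of $V'$ under $\lambda$ satisfies
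\[
L_\lambda(c)-6\alpha\ \le\ q_c\ \le\ 6\alpha+\frac{9\eta}{k^2}L_\lambda(c).
\]

Choose $k=\max\{1,\lceil\sqrt{\theta\eta/\alpha}\rceil\}$. Since $\theta\le\alpha/4$, we have $k\le\sqrt\eta$. Every concept of loss at most $\theta$ now has $q_c\le15\alpha$. Estimate all the $q_c$ to within $\alpha$ by Lemma~\ref{lm:mechanism}, which takes the stated number of samples. Return the concept with the smallest estimate, and accept if this estimate is at most $16\alpha$. Suppose that the estimates are accurate. If $\lambda$ has noise $\theta$, then the protocol accepts. Whenever it accepts, the returned concept has loss at most $23\alpha$. This proves the claims about refutation and learning.

Next, choose $k=\lfloor\sqrt\eta\rfloor\ge\sqrt\eta/2$. Then $V'(c,(a,-1))$ lies in $[1,36]$ if $c(a)=+1$, and in $[-\frac12,\frac12]$ if $c(a)=-1$. By the Weierstrass theorem, some polynomial depending only on $\alpha$ is within $\alpha$ of $+1$ on the first interval and of $-1$ on the second. Applying it entrywise gives, for fixed $\alpha$,
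\[
\gamma_2(W,\alpha)\le\bigl(3\eta e^{4\sqrt\eta}\bigr)^{O(1)}=2^{O(\sqrt\eta)}.
\]

Finally, if $|M-F_d|\le\frac12$ everywhere, then $1\le F_d\circ2M\le3$. So~\eqref{eq:hard} shows that $\cC_d$ has $\gamma_2(W,\alpha)\ge2^{\sqrt{d/3}-2}$, while $\eta\le d^{1+o(1)}$ by~\eqref{eq:eta}.
\end{proof}

\subsection{Lower bound}

At constant accuracy, \eqref{eq:hard} and the characterization in~\cite{ENP22} already give an exponential lower bound for the agnostic tasks. To cover small noise rates and weak learning, we extract a matrix directly from the protocol.

\begin{lemma}\label{lm:ldp}
Let $\cC$ be closed under negation, with concept matrix $W$. Suppose that a non-interactive $\eps$-LDP protocol with $\eps\le1$ and $n$ samples performs either task in the second part of Theorem~\ref{thm:sep} for $\cC$. Then there is a real matrix $M$ with $1\le W\circ M\le1/\theta$ and $\gamma_2(M)\le6\eps n$.
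\end{lemma}

\begin{proof}
Fix an example $(a_0,b_0)$. Draw the public string, a uniformly random user $i$, and a message from $\cM_i(a_0,b_0)$. Let $\rho_{a,b}\in[e^{-\eps},e^\eps]$ be the density of $\cM_i(a,b)$ with respect to $\cM_i(a_0,b_0)$, evaluated at this message. Regard
\[
\varphi_a=\tfrac12(\rho_{a,+1}-\rho_{a,-1})
\]
as a vector in the $L_2$ space of this experiment. Then $\|\varphi_a\|\le\sinh\eps\le2\eps$. For $u\in\R^\cU$, let $\varphi_u=\sum_au_a\varphi_a$.

Suppose that $\|u\|_1\le1$, and choose a distribution $\kappa$ on $\cU$ with $\kappa(a)\ge|u_a|$ for all $a$. For $j\in\{-1,0,1\}$, define
\[
\lambda_j(a,b)=\tfrac12\bigl(\kappa(a)+j\,b\,u_a\bigr),\qquad\text{so that}\qquad L_{\lambda_j}(h)=\tfrac12\bigl(1-j\langle h,u\rangle\bigr).
\]
The densities of a user's message under $\lambda_j$ and $\lambda_{j'}$ differ by $(j-j')\varphi_u$. The messages are independent given the public string. So any two of the three transcript distributions are at total variation distance at most $n\,\E|\varphi_u|\le n\|\varphi_u\|$.

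For $c\in\cC$, consider the compact convex set
\[
K_c=\{u\in\R^\cU:\ \|u\|_1\le1,\ \langle c,u\rangle\ge1-2\theta\}.
\]
If $u\in K_c$, then $\lambda_1$ and $\lambda_{-1}$ have noise $\theta$, as witnessed by $c$ and $-c$, and $\lambda_0$ has uniformly random labels. A protocol for the first task distinguishes $\lambda_1$ from $\lambda_0$ with advantage $1/3$. A protocol for the second task distinguishes $\lambda_1$ from $\lambda_{-1}$ with advantage $1/3$, through the sign of $\langle h,u\rangle$. In either case,
\[
\|\varphi_u\|\ge\frac1{3n}\qquad\text{for all }u\in K_c.
\]

Let $\br_c$ be the unit vector in the direction of the shortest element of the convex set $\{\varphi_u:u\in K_c\}$. Then $\langle\br_c,\varphi_u\rangle\ge1/(3n)$ on $K_c$. Put $f_c(a)=c(a)\langle\br_c,\varphi_a\rangle$, and let $e_a$ denote a standard basis vector. The set $K_c$ contains $c(a)e_a$ and $(1-\theta)c(a)e_a-\theta c(a')e_{a'}$ for all $a,a'$. These give
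\[
f_c(a)\ge\frac1{3n},\qquad\theta f_c(a')\le(1-\theta)f_c(a).
\]
Hence $M(c,a)=\langle\br_c,\varphi_a\rangle/\min_{a'}f_c(a')$ satisfies $1\le W\circ M\le1/\theta$ and $\gamma_2(M)\le3n\cdot2\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
The bound on $\eta$ is~\eqref{eq:eta}. The first part follows from it and from Theorem~\ref{thm:upper}, applied with $\theta=0$ and accuracy $\alpha/24$. For the second part, restrict the matrix of Lemma~\ref{lm:ldp} to the rows of $F_d$. Then~\eqref{eq:hard} gives $6\eps n\ge2^{\sqrt{\theta d}-1}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cc}]
We have $F_d=-1$ if and only if $z^-\ne0$ or $\Delta\ne0$. A witness is a nonzero bit of $z^-$ or a monomial with a nonzero coefficient in $\Delta$. It can be named with $O(\log d)$ bits, and checked with $O(1)$ bits, because a coefficient of $\Delta$ depends on $O(1)$ coefficients of $A$, $B$ and $C$. Similarly, $F_d=+1$ if and only if $z^+\ne0$ and $\Delta=0$. Merlin names a nonzero bit of $z^+$, and the players check it and run the test of Theorem~\ref{thm:cert} three times.

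For the lower bounds we use~\eqref{eq:hard} with $\theta=1/3$. If $|M-F_d|\le\frac12$ everywhere, then $\gamma_2(M)=2^{\Omega(\sqrt d)}$, while $\gamma_2(M)\le\sqrt{\operatorname{rank}M}\cdot\max|M|$~\cite{LMSS07}. The acceptance probabilities $P$ of an entanglement-assisted protocol of cost $k$ satisfy $\gamma_2(P)\le2^{O(k)}$~\cite{LS09}. If the protocol computes $F_d$ with error $1/3$, then $1\le F_d\circ(6P-3)\le3$, and so $k=\Omega(\sqrt d)$.
\end{proof}

\section{Open problems}

Our results determine the exponent in the worst-case relation between $\eta$ and the approximate $\gamma_2$ norm. Because of the factor $\log|\cC|$ in Lemma~\ref{lm:mechanism}, they do not determine the exponent relating the two sample complexities themselves. We also do not know whether the subpolynomial loss in Theorem~\ref{thm:total} is necessary, or whether some natural concept class exhibits the separation. Finally, the certificates of Theorem~\ref{thm:cert} preserve lower bounds which are proved through the $\gamma_2$ norm. Do they also preserve randomized communication complexity, or sign rank?

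\begin{thebibliography}{BBC{\raisebox{.6ex}{\tiny+}}19}

\bibitem[ABB+16]{ABB16} A.~Anshu, A.~Belovs, S.~Ben-David, M.~G\"o\"os, R.~Jain, R.~Kothari, T.~Lee, and M.~Santha. Separations in communication complexity using cheat sheets and information complexity. In \emph{FOCS}, 2016.

\bibitem[ABG+17]{ABG17} A.~Anshu, S.~Ben-David, A.~Garg, R.~Jain, R.~Kothari, and T.~Lee. Separating quantum communication and approximate rank. In \emph{CCC}, 2017.

\bibitem[AHHM21]{AHHM21} N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran. A theory of PAC learnability of partial concept classes. In \emph{FOCS}, 2021.

\bibitem[AUY83]{AUY83} A.~V. Aho, J.~D. Ullman, and M.~Yannakakis. On notions of information transfer in VLSI circuits. In \emph{STOC}, 1983.

\bibitem[Bar89]{Bar89} D.~A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathrm{NC}^1$. \emph{J. Comput. System Sci.}, 38(1), 1989.

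\bibitem[BBC+19]{BBCGI19} D.~Boneh, E.~Boyle, H.~Corrigan-Gibbs, N.~Gilboa, and Y.~Ishai. Zero-knowledge proofs on secret-shared data via fully linear PCPs. In \emph{CRYPTO}, 2019.

\bibitem[DF19]{DF19} A.~Daniely and V.~Feldman. Locally private learning without interaction requires separation. In \emph{NeurIPS}, 2019.

\bibitem[ENP22]{ENP22} A.~Edmonds, A.~Nikolov, and T.~Pitassi. Learning versus refutation in noninteractive local differential privacy. arXiv:2210.15439. Conference version in \emph{NeurIPS}, 2022.

\bibitem[ENU20]{ENU20} A.~Edmonds, A.~Nikolov, and J.~Ullman. The power of factorization mechanisms in local and central differential privacy. In \emph{STOC}, 2020.

\bibitem[Gav26]{Gav26} D.~Gavinsky. On the quantum communication complexity of total functions. arXiv:2608.18784, 2026.

\bibitem[GIM+16]{GIMSS16} V.~Goyal, Y.~Ishai, H.~K. Maji, A.~Sahai, and A.~A. Sherstov. Bounded-communication leakage resilience via parity-resilient circuits. In \emph{FOCS}, 2016.

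\bibitem[GS10]{GS10} D.~Gavinsky and A.~A. Sherstov. A separation of NP and coNP in multiparty communication complexity. \emph{Theory of Computing}, 6, 2010.

\bibitem[ISW03]{ISW03} Y.~Ishai, A.~Sahai, and D.~Wagner. Private circuits: Securing hardware against probing attacks. In \emph{CRYPTO}, 2003.

\bibitem[Kil88]{Kil88} J.~Kilian. Founding cryptography on oblivious transfer. In \emph{STOC}, 1988.

\bibitem[KL18]{KL18} P.~K. Kothari and R.~Livni. Agnostic learning by refuting. arXiv:1709.03871. Conference version in \emph{ITCS}, 2018.

\bibitem[Kla03]{Kla03} H.~Klauck. Rectangle size bounds and threshold covers in communication complexity. In \emph{CCC}, 2003.

\bibitem[Kla11]{Kla11} H.~Klauck. On Arthur Merlin games in communication complexity. In \emph{CCC}, 2011.

\bibitem[KLN+11]{KLNRS} S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? \emph{SIAM J. Comput.}, 40(3), 2011.

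\bibitem[KPT97]{KPT97} J.~Kilian, E.~Petrank, and G.~Tardos. Probabilistically checkable proofs with zero knowledge. In \emph{STOC}, 1997.

\bibitem[LG26]{LeG26} F.~Le~Gall. Improved separations between quantum and classical communication complexity of total functions. arXiv:2609.16726, 2026.

\bibitem[LMSS07]{LMSS07} N.~Linial, S.~Mendelson, G.~Schechtman, and A.~Shraibman. Complexity measures of sign matrices. \emph{Combinatorica}, 27(4), 2007.

\bibitem[LS09]{LS09} N.~Linial and A.~Shraibman. Lower bounds in communication complexity based on factorization norms. \emph{Random Structures \& Algorithms}, 34(3), 2009.

\bibitem[NS94]{NS94} N.~Nisan and M.~Szegedy. On the degree of Boolean functions as real polynomials. \emph{Computational Complexity}, 4, 1994.

\bibitem[She11]{She11} A.~A. Sherstov. The pattern matrix method. \emph{SIAM J. Comput.}, 40(6), 2011.

\bibitem[Vad17]{Vad17} S.~Vadhan. On learning vs.\ refutation. In \emph{COLT}, 2017.

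\bibitem[WW26]{WW26} H.~Wang and P.~Wu. Efficient randomized communication without large monochromatic rectangles. arXiv:2609.20763, 2026.

\end{thebibliography}

\appendix

\section{Construction of the small-bias encoding}\label{ap:gadget}

\begin{proof}[Proof of Lemma~\ref{lm:gadget}]
Identify $\F_2^{28}$ with the pairs $(p,q)\in\F_{128}^2\times\F_{128}^2$, and let $\psi$ be a nontrivial additive character of $\F_{128}$. Let $\chi$ be any character of $\F_2^{28}$. For $r\ne0$, the mean of $\chi(p,q)\psi(r\,p\cdot q)$ over $p$ vanishes for all but one value of $q$. Its mean over $(p,q)$ therefore has absolute value $128^{-2}$. Since
\[
\I[p\cdot q=c]=\frac1{128}\sum_{r\in\F_{128}}\psi\bigl(r(p\cdot q-c)\bigr),
\]
the mean of $\chi\cdot\I[p\cdot q=c]$ is within $128^{-2}$ of $\frac1{128}\E\chi$.

Taking $\chi$ trivial shows that each fiber of $p\cdot q$ has probability at least $127/128^2$. So a nontrivial $\chi$ has mean at most $1/127$ in absolute value on each fiber, and hence on each union of fibers. We let $\dec$ be $p\cdot q$ followed by any surjection from $\F_{128}$ onto $\Sigma$.
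\end{proof}

\section{Construction of the clipping polynomial}\label{ap:clip}

\begin{proof}[Proof of Lemma~\ref{lm:clip}]
We integrate the square of the Fej\'er kernel, as in Jackson's theorem. The Chebyshev polynomial $T_k$ has the expansion
\[
T_k(1-2\xi)=\sum_{j=0}^k(-1)^ja_j\xi^j,\qquad a_j=\frac{4^j}{(2j)!}\prod_{i=0}^{j-1}(k^2-i^2)\le\frac{(2k)^{2j}}{(2j)!}.
\]
Here $a_0=1$ and $a_1=2k^2$. So
\[
K(\xi)=\frac{1-T_k(1-2\xi)}{2k^2\xi}
\]
is a polynomial with $K(0)=1$, and the absolute values of its coefficients sum to at most $\cosh(2k)\le e^{2k}$. For $|\xi|\le1/k^2$ we have
\[
|K(\xi)-1|\le\frac12\sum_{j\ge2}\frac{4^j}{(2j)!}=\frac{\cosh2-3}2<0.4,
\]
and so $\frac13\le K(\xi)^2\le2$. For $0<\xi\le1$ we have $0\le K(\xi)\le1/(k^2\xi)$, because $|T_k|\le1$ on $[-1,1]$.

Define
\[
p(w)=3\Gamma\int_0^{w/\Gamma}K(\xi)^2\,d\xi.
\]
The bound on the coefficients of $K$ gives $\sum_j|p_j|\Gamma^j\le3\Gamma e^{4k}$. Since $1/\Gamma\le1/k^2$, we have $|p(w)|\le6|w|$ for $|w|\le1$, and $p(1)\ge1$. Finally, $p$ is nondecreasing, and
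\[
p(\Gamma)\le3\Gamma\left(\frac2{k^2}+\int_{1/k^2}^\infty\frac{d\xi}{k^4\xi^2}\right)=\frac{9\Gamma}{k^2}.\qedhere
\]
\end{proof}

\end{document}
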